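# Blind Source Separation: A Short Proof and a Corrected Sample Size for the Location of Local Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leshem and van der Veen showed that a nondegenerate local minimum of a blind source separation cost function is approached in probability by local minima of its finite sample approximation. They also stated a number of samples sufficient for any accuracy $r<1/2$. We give a short proof that applies one Chebyshev inequality to one sample mean. The setting is theirs: the samples are i.i.d., the cost is represented locally by its Taylor series, and a majorant of the Taylor remainder has finite variance. We obtain their convergence statement in full. We obtain their sample size, with its original constants, whenever $r\le\lambda/(16\mu)$, where $\lambda$ is the smallest Hessian eigenvalue and $\mu$ is the mean of the majorant. For unrestricted $r<1/2$ the published sample size is false, as we show by a quartic example. One additional term, independent of $r$, repairs it. For failure probabilities up to $1/8$, this term is necessary in the worst case, up to an absolute constant.**

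***Index Terms*—Blind source separation, Chebyshev inequality, finite sample analysis, local minima.**

## I. INTRODUCTION

Many blind separation methods, such as the constant modulus algorithm [2] and contrast-based independent component analysis [3], are designed by studying an expected cost. A receiver can only optimize an estimate of this cost. It is therefore important to know how many samples ensure that a desired local minimum survives, close to its original position.

Leshem and van der Veen [1, Theorem 3.1] gave an explicit answer. Their proof shows that the sample Hessian is well conditioned, locates the minimum of a quadratic approximation, and transfers this minimum to the true cost using a second sphere. A union bound then combines three exceptional events.

Related results have a long history in statistics, starting with Cramér's treatment of the likelihood equation [4]. The simplest earlier argument that we know compares the cost on a small sphere with its value at the center; see Lehmann and Casella [5, Ch. 6, Theorem 5.1] and Fan and Li [6, Theorem 1]. These proofs control the linear, quadratic and remainder terms separately, and their conclusions are asymptotic. Nonasymptotic results have been obtained by fixed point arguments [7] and, under sub-Gaussian assumptions, by uniform convergence [8] and chaining [9].

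We keep the classical sphere comparison and merge its three probabilistic estimates into one. The contributions are as follows:

- We bound the increase of the cost on the sphere from below by a linear function of a single sample mean. In the setting of [1], this gives both the convergence statement and an explicit sample size. No eigenvalue perturbation, matrix inverse, auxiliary minimizer or union bound is needed.
- We show that the sample size in [1] cannot be proved exactly as printed, because it is false for some admissible costs and radii. We prove it unchanged below an explicit radius, and for all $r<1/2$ after adding one term.

Section II formulates the problem. Section III states and proves the main theorem. Section IV shows that the additional term is needed. The Appendix contains an elementary Taylor estimate, so that no result of [1] is assumed.

## II. DATA MODEL AND PROBLEM FORMULATION

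### A. Cost Functions

Let $\mathbf x_1,\dots,\mathbf x_N$ be i.i.d. copies of a random vector $\mathbf x$, typically a noisy mixture $\mathbf x=\mathbf A\mathbf s+\mathbf n$. The parameter is a vector $\mathbf w\in\mathbb R^p$; a complex beamformer is represented by its real and imaginary parts. Given a cost $J(\mathbf w,\mathbf x)$ that is integrable for each $\mathbf w$, put

$$
J^\infty(\mathbf w)=E\,J(\mathbf w,\mathbf x),\qquad
J^N(\mathbf w)=\frac1N\sum_{n=1}^N J(\mathbf w,\mathbf x_n).
$$

### B. Problem Formulation

Fix a local minimum $\mathbf w^o$ of $J^\infty$. Let $d_N$ be the Euclidean distance from $\mathbf w^o$ to the set of local minima of $J^N$, with $d_N=\infty$ if that set is empty. If a closest local minimum $\mathbf w^N$ exists, as [1] presupposes, then $d_N=\|\mathbf w^N-\mathbf w^o\|$. Given $r,\varepsilon>0$, we ask for which $N$

$$
P(d_N<r)>1-\varepsilon. \tag{1}
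$$

We establish (1) by exhibiting a measurable event of probability greater than $1-\varepsilon$ on which $d_N<r$.

## III. THE LOCATION OF LOCAL MINIMA

### A. Main Result

*Definition 3.1:* Let $\mathbf g(\mathbf x)$ and $\mathbf H(\mathbf x)$ be the gradient and Hessian of $J(\cdot,\mathbf x)$ at $\mathbf w^o$. In multi-index notation, let

$$
D(\mathbf x)=8\sum_{m=3}^\infty\frac{p^m}{2^m m!}\sum_{|\alpha|=m}\left|\partial_{\mathbf w}^\alpha J(\mathbf w^o,\mathbf x)\right|. \tag{2}
$$

This is the quantity $D_3(\mathbf w^o,\mathbf x)$ of [1]. Put

$$
G=E\|\mathbf g\|^2,\qquad V_H=\sum_{i,j}\operatorname{var}(\mathbf H_{ij}),\qquad V_D=\operatorname{var}(D),\qquad \mu=E\,D .
$$

The assumptions of [1] are the following. The first is not numbered there, but it is adopted in [1, (9)] and used in [1, Appendix I].

A0) For $\|\mathbf w-\mathbf w^o\|<1/2$, the function $J(\cdot,\mathbf x)$ is smooth and equals its Taylor series at $\mathbf w^o$.

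A1) The Hessian $\mathbf H^\infty$ of $J^\infty$ at $\mathbf w^o$ has smallest eigenvalue $\lambda>0$.

A2) For each $\mathbf w$, $|J(\mathbf w,\mathbf x)|\to\infty$ as $\|\mathbf x\|\to\infty$.

A3) The third derivatives in $\mathbf w$ are continuous, and at $\mathbf w^o$ they are dominated by a square integrable function of $\mathbf x$.

A4) $D$ has finite variance, and hence finite mean.

A5) $P(\|\mathbf x\|>t)\to0$ as $t\to\infty$.

The theorem in [1] asserts that (1) can always be achieved, and that for $r<1/2$ it is enough to take

$$
N_{\rm LV}(r,\varepsilon)=\max\left\{\frac{10\,G}{\lambda^2r^2\varepsilon},\ \frac{40\,V_H}{\lambda^2\varepsilon},\ \frac{2560\,V_D}{\lambda^2\varepsilon}\right\} \tag{3}
$$

samples. The term missing from (3) is

$$
N_\mu(\varepsilon)=\frac{2560\,\mu^2G}{\lambda^4\varepsilon}. \tag{4}
$$

**Theorem 3.1:** Assume A0), A1) and A4), and let $\varepsilon>0$.

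1. For every $r>0$, (1) holds for all sufficiently large $N$.
2. For $0<r<1/2$, (1) holds for every positive integer $N\ge\max\{N_{\rm LV}(r,\varepsilon),N_\mu(\varepsilon)\}$. In particular, $N\ge N_{\rm LV}(r,\varepsilon)$ suffices when $\mu r\le\lambda/16$.

Part 1 allows $G$ or $V_H$ to be infinite. The term $N_\mu$ does not depend on $r$, so the leading term for small $r$, which is the one used in [1, Section IV-B], is unchanged.

The mean $\mu$ is lost in [1] in the step from (47) to (48). There, Chebyshev's inequality is applied to the sample average of $D$ as though it were centered. The resulting estimate says that this average exceeds $\lambda/16$ with probability $O(1/N)$. By the law of large numbers, this is possible only if $\mu\le\lambda/16$. In that case Theorem 3.1 gives (3) for every $r<1/2$.

### B. Proof of Theorem 3.1

We show that one sample mean being close to its expectation forces $J^N$ to be larger on a sphere than at its center. The only preparation is the following form of Taylor's formula, proved in the Appendix.

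*Lemma 3.2:* For $\|\mathbf h\|<1/2$,

$$
\left|J(\mathbf w^o+\mathbf h,\mathbf x)-J(\mathbf w^o,\mathbf x)-\mathbf g^T\mathbf h-\tfrac12\mathbf h^T\mathbf H\mathbf h\right|\le D\,\|\mathbf h\|^3. \tag{5}
$$

Moreover, $\mathbf g$ and $\mathbf H$ are integrable, with $E\mathbf g=\mathbf 0$ and $E\mathbf H=\mathbf H^\infty$.

*Proof (Theorem 3.1):* Since (1) is monotone in $r$, we may assume $r<1/2$ in both parts. Let $\rho=\min\{r,\lambda/(16\mu)\}$, with $\rho=r$ if $\mu=0$. For a unit vector $\mathbf u$, define

$$
\boldsymbol\xi(\mathbf x)=\begin{bmatrix}\mathbf g(\mathbf x)/\rho\\ \operatorname{vec}\mathbf H(\mathbf x)\\ D(\mathbf x)\end{bmatrix},\qquad
\boldsymbol\phi(\mathbf u)=\begin{bmatrix}\mathbf u\\ \tfrac12\operatorname{vec}(\mathbf u\mathbf u^T)\\ -\rho\end{bmatrix},
$$

and let $\bar{\boldsymbol\xi}$ be the average of $\boldsymbol\xi(\mathbf x_1),\dots,\boldsymbol\xi(\mathbf x_N)$. Then

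$$
\|\boldsymbol\phi\|^2=1+\tfrac14+\rho^2\le\tfrac32,\qquad
\boldsymbol\phi^TE\boldsymbol\xi=\tfrac12\mathbf u^T\mathbf H^\infty\mathbf u-\rho\mu\ge\tfrac7{16}\lambda .
$$

Average (5) over the samples with $\mathbf h=\rho\mathbf u$, and apply the Cauchy–Schwarz inequality. For all unit $\mathbf u$ simultaneously,

$$
\frac{J^N(\mathbf w^o+\rho\mathbf u)-J^N(\mathbf w^o)}{\rho^2}\ \ge\ \boldsymbol\phi^T\bar{\boldsymbol\xi}\ \ge\ \tfrac7{16}\lambda-\sqrt{\tfrac32}\;\|\bar{\boldsymbol\xi}-E\boldsymbol\xi\|. \tag{6}
$$

The right side is positive outside the event

$$
\mathcal E=\left\{\|\bar{\boldsymbol\xi}-E\boldsymbol\xi\|^2\ge\tfrac{49}{384}\lambda^2\right\}.
$$

When it is positive, the minimum of the continuous function $J^N$ over the closed ball of radius $\rho$ about $\mathbf w^o$ is attained at an interior point. That point is a local minimum, so $d_N<\rho\le r$.

Since $\boldsymbol\xi$ is integrable, the weak law of large numbers gives $P(\mathcal E)\to0$. This proves Part 1.

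For Part 2, the hypothesis on $N$ is exactly $N\ge N_{\rm LV}(\rho,\varepsilon)$. Chebyshev's inequality gives

$$
P(\mathcal E)\le\frac{384}{49}\cdot\frac{G/\rho^2+V_H+V_D}{\lambda^2N}
\le\frac{384}{49}\left(\frac1{10}+\frac1{40}+\frac1{2560}\right)\varepsilon
=\frac{963}{980}\,\varepsilon<\varepsilon .
$$

If $\mu r\le\lambda/16$, then $\rho=r$, which gives the last assertion. $\square$

Merging the estimates also matters for the constants. Suppose that the first two terms of (3) both equal $N$, and that $\mu=0$. Separate Chebyshev bounds on the gradient and Hessian errors, at thresholds $a\lambda r$ and $b\lambda$, require $a+b/2\le1/2$ for the sphere comparison. Their union bound is $\varepsilon\,[1/(10a^2)+1/(40b^2)]$. By Hölder's inequality this is at least $4(10^{-1/3}+160^{-1/3})^3\varepsilon>1.09\,\varepsilon$, so this version of the textbook argument does not reach (3).

## IV. THE REQUIRED NUMBER OF SAMPLES

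A large cubic term can make the basin around $\mathbf w^o$ so shallow that a small gradient error destroys it. The quantities in (3) do not detect this, because a deterministic cubic term contributes to neither $V_H$ nor $V_D$. Avoiding the problem requires a gradient error of order at most $\lambda^2/\mu$, which is the familiar Newton–Kantorovich condition (compare [7, Theorem 2.2]). We now show that the corresponding term (4) is necessary up to an absolute constant.

**Theorem 4.1:** Let $\lambda,G,\mu>0$ and $0<\varepsilon\le1/8$, and let $N$ be a positive integer with

$$
N\le\frac{12\,\mu^2G}{\lambda^4\varepsilon}. \tag{7}
$$

There are a polynomial cost with $p=1$ and a bounded random variable $x$ that satisfy A0)–A5), with these values of $\lambda,G,\mu$ and with $V_H=V_D=0$, such that $\mathbf w^N$ always exists and $P(d_N\ge1)>\varepsilon$.

*Proof:* Put $a=8\mu/9$ and $q=4\varepsilon/N$. Let $x$ take each of the values $\pm\sqrt{G/q}$ with probability $q/2$, and let $x=0$ otherwise. Consider

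$$
J(w,x)=x^2+xw+\tfrac{\lambda}{2}w^2+a\left(w^3+\tfrac14w^4\right),\qquad w^o=0 .
$$

Here $g=x$ has mean zero and second moment $G$, the Hessian at $w^o$ is the constant $\lambda$, and (2) gives the constant $D=a+a/8=\mu$. Assumptions A0)–A5) follow immediately. The function $J^N$ is a quartic with positive leading coefficient. It has one or two local minima, so a closest one exists.

Let $\bar x$ be the sample mean. For $w\ge-1$,

$$
(J^N)'(w)=\bar x+\lambda w+aw^2(3+w)\ \ge\ \bar x+\lambda w+2aw^2\ \ge\ \bar x-\frac{9\lambda^2}{64\mu}. \tag{8}
$$

Suppose that one sample is positive and all the others are zero. Then (7) gives

$$
\bar x^2=\frac{G}{4\varepsilon N}\ge\frac{\lambda^4}{48\mu^2}>\left(\frac{9\lambda^2}{64\mu}\right)^2 .
$$

By (8), $J^N$ has no stationary point in $[-1,\infty)$, and hence $d_N\ge1$. This configuration of samples has probability

$$
N\,\frac q2\,(1-q)^{N-1}\ \ge\ 2\varepsilon\,\bigl(1-(N-1)q\bigr)\ >\ 2\varepsilon(1-4\varepsilon)\ \ge\ \varepsilon . \qquad\square
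$$

For a concrete instance, take

$$
J(w,x)=x^2+xw+\tfrac12w^2+4w^3+w^4,
$$

where $x=\pm\sqrt{2560}$ with probability $1/5120$ each and $x=0$ otherwise. Then $\lambda=G=1$ and $\mu=9/2$. For $r=1/4$ and $\varepsilon=1/8$, formula (3) prescribes $N=1280$. This satisfies (7), whose right side is $1944$, so (1) fails.

Since $\mu$ is arbitrary in Theorem 4.1, no change of the numerical constants can repair (3). Reading $V_D$ as the second moment $E D^2$ does not repair it either. For $\lambda=1$, $G=256$, $\mu=4$, $r=1/4$ and $\varepsilon=1/8$, that reading prescribes $N=327680$, while the right side of (7) is $393216$.

These examples concern the general class of costs covered by [1]. They do not show that (3) fails for the constant modulus cost in particular.

## V. CONCLUSION

Under A0), A1) and A4), the existence of a nearby finite sample local minimum follows from the single inequality (6). The law of large numbers turns it into the convergence statement of [1], and Chebyshev's inequality turns it into a sample size. The published sample size is valid for $r<1/2$ with $\mu r\le\lambda/16$. For general $r<1/2$ it can fail, and including the term $2560\,\mu^2G/(\lambda^4\varepsilon)$ restores it.

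## APPENDIX
## PROOF OF LEMMA 3.2

The bound (5) is the calculation in [1, (44)], which we include for completeness. By A0), the expression inside the absolute value in (5) equals

$$
\sum_{m=3}^\infty\frac1{m!}\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,\partial_{\mathbf w}^\alpha J(\mathbf w^o,\mathbf x)\,\mathbf h^\alpha .
$$

The multinomial coefficients $m!/\alpha!$ sum to $p^m$, so each is at most $p^m$. Also $|\mathbf h^\alpha|\le\|\mathbf h\|^m\le8\cdot2^{-m}\|\mathbf h\|^3$ for $m\ge3$. Comparison with (2) gives (5).

Since $J$ and $D$ are integrable, (5) shows that $\mathbf g^T\mathbf h+\frac12\mathbf h^T\mathbf H\mathbf h$ is integrable for every small $\mathbf h$. Using both $\mathbf h$ and $-\mathbf h$ shows that each of the two terms is integrable. Hence so are $\mathbf g$ and the symmetric matrix $\mathbf H$. Taking expectations in (5) gives

$$
J^\infty(\mathbf w^o+\mathbf h)=J^\infty(\mathbf w^o)+(E\mathbf g)^T\mathbf h+\tfrac12\mathbf h^T(E\mathbf H)\mathbf h+O(\|\mathbf h\|^3).
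$$

Second-order expansions are unique and $\mathbf w^o$ is a local minimum of $J^\infty$. Therefore $E\mathbf g=\mathbf 0$ and $E\mathbf H=\mathbf H^\infty$. $\square$
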